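# Strong uniform consistency of weighted averages over large families of artificial data points

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a family of artificial data points can be if all their conditional means are to be estimated uniformly in a $d$-dimensional covariate. The density of the covariate given the observation is assumed bounded and Hölder of known order $\beta$, uniformly in the observation, and the marginal law of the observation is taken as given. Let $q=2+d/\beta$ and $1/p+1/q=1$. For every uniformly bounded family, we determine the minimax risk up to logarithmic factors. The classical rate $(\log n/n)^{1/q}$ is attained as soon as the $q$-th root of the $L_p$ entropy is integrable, which allows families that are not Donsker. In that case we also find the exact minimax constant for the conditional means multiplied by the covariate density. Conversely, a bounded family admitting this rate has entropy $O(\varepsilon^{-q}\log(1/\varepsilon))$. Finally, for one-parameter families under moment conditions on the increments, one explicit estimator has modulus of continuity of order at most $\min\{\delta,(\log n/n)^{1/q}\delta^{1/p}\}$ at all scales $\delta$. This order is optimal for conditional distribution functions.

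**KEY WORDS:** Chaining; Kernel estimation; Metric entropy; Minimax risk; Modulus of continuity.

# 1 Introduction

When a response is only partly observed, regression is commonly carried out on artificial data points (Buckley and James, 1979; Koul, Susarla and Van Ryzin, 1981). Let $X\in\mathbb R^d$ be the covariate and $V$ the observation, for instance the pair $(Z,\Delta)$ produced by right censoring. A data point is a known function $g(V)$ whose conditional mean $m_g(x)=E[g(V)|X=x]$ is of interest. Usually a whole family $\mathcal G$ of such functions is needed at once. Extending Härdle, Janssen and Serfling (1988), Heuchenne (2007) studied the weighted average estimator (W.A.E.)

$$\frac{\sum_{i=1}^n K\big(\frac{X_i-x}{a_n}\big)g(V_i)}{\sum_{i=1}^n K\big(\frac{X_i-x}{a_n}\big)}\tag{1.1}$$

for $d=1$ and for linear combinations of monotone one-parameter families. He obtained the almost sure uniform rate $(\log n/(na_n))^{1/2}$, with an extra factor $\delta^{1/2}$ for increments of length $\delta$ in the parameter.

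His smoothness assumption has an unusual form: it bears on the density $f(x|v)$ of $X$ given $V=v$. The bias attached to $g$ is then bounded by a multiple of $E|g(V)|$. The difference of two close data points can therefore be smoothed much more than either of them, which (1.1) does not do. This suggests the question of this paper. *Under that assumption, how large can the family be, and how small can the modulus of continuity be made?*

Suppose that $f(\cdot|v)$ is bounded and Hölder of known order $\beta$, uniformly in $v$, and put

$$q=2+\frac d\beta,\qquad p=\frac q{q-1},\qquad r_n=\Big(\frac{\log n}n\Big)^{1/q}.$$

The answer is that the exponent $2$ and the $L_2$ metric of empirical process theory are replaced by $q$ and $L_p$.

In Section 3, the law of $V$ is taken as given. We find the minimax risk of every uniformly bounded family up to logarithmic factors. We show that the rate $r_n$ is kept when the $q$-th root of the $L_p$ entropy is integrable, and that the exponent $q$ is sharp for each bounded family. In Section 4, under moment conditions on the increments, we replace the factor $\delta^{1/2}$ by $\delta^{1/p}$, for all $\delta$ and with one explicit estimator. In the setting of Heuchenne (2007), $q=5/2$ and $1/p=3/5$.

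Uniform results for (1.1) are available for families of Vapnik–Chervonenkis type (Einmahl and Mason, 2005) and for classes of sets under bracketing conditions (Polonik and Yao, 2002). The closest minimax result we know is that of Tang and Yang (2025). They find rates, up to logarithmic factors, when $\mathcal G$ is a Hölder ball and the conditional density is Hölder. The value $q$ can be read off their formula as an elbow when no smoothness in the response is imposed. Our bounds concern arbitrary families and arbitrary laws of $V$.

Several tools come from elsewhere. Bandwidths that vary with the observation go back to Abramson (1982), and Cheng and Hall (2002) let them grow as a power of the residual. Bartl and Mendelson (2025) estimate each link of a chain separately, for unconditional means. Our lower bound adapts the use of uniform convexity in entropy duality (Bourgain, Pajor, Szarek and Tomczak-Jaegermann, 1989), with a norm analogous to the one used by Talagrand (1993) for Bernoulli processes. The exact constant is obtained by the method of Korostelev (1993), Donoho (1994) and Korostelev and Nussbaum (1999).

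# 2 Examples and Assumptions

We observe independent copies $(X_i,V_i)$, $i=1,\dots,n$, of $(X,V)$. The law of $V$ is $H$, the density of $X$ is $f_X$, and $R_X=[0,1]^d$. We write $\|g\|_r$ for the $L_r(H)$ norm, and $N_r(\varepsilon)$ for the least number of $L_r(H)$ balls of radius $\varepsilon$, centred in $\mathcal G$, that cover $\mathcal G$.

### Example 2.1 (Monotone artificial data points)

Let $\mathcal G=\{\Gamma_t(\cdot|y):t\in I,\ y\in R_X\}$, with $\Gamma_t$ as in Heuchenne (2007). Each of its monotone components $\gamma_t\ge0$ is Lipschitz in $y$ for the $L_p$ norm, is bounded in $L_p$, and satisfies $\|\gamma_t-\gamma_s\|_p^p\le E\gamma_t^p-E\gamma_s^p$ for $s<t$. Hence $N_p(\varepsilon)$ is at most a power of $1/\varepsilon$. Our upper bounds are uniform in $g$ and $x$ separately, so they allow the choice $y=x$.

### Example 2.2 (Conditional probabilities of convex sets)

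Let $H$ be uniform on $[0,1]^D$, $D\ge2$, and let $\mathcal G$ consist of the indicators of convex sets. Then $\log N_1(\varepsilon)\asymp\varepsilon^{-(D-1)/2}$, and $\mathcal G$ is not Donsker for $D\ge3$ (see Dudley, 1999). For $d=1$ and $\beta=2$, Corollary 3.5 gives the minimax rate $r_n$ when $D\le3$ and $n^{-2/(D+1)}$ when $D\ge5$.

### Example 2.3 (Conditional laws in Wasserstein distance)

With the same $H$, let $\mathcal G$ consist of the 1-Lipschitz functions bounded by 1. Then $\log N_p(\varepsilon)\asymp\varepsilon^{-D}$. By Theorem 3.4, the rate $r_n$ is attainable if $D<q$ and unattainable if $D>q$.

Let $\ell$ be the largest integer smaller than $\beta$, and define

$$[\psi]_\beta=\sup_{x\ne y}\frac{\|D^\ell\psi(x)-D^\ell\psi(y)\|}{|x-y|^{\beta-\ell}}.$$

Let $\Sigma$ be the set of densities $f$ on $\mathbb R^d$ with $f\le B$ and $[f]_\beta\le L$. Decreasing $B$ if necessary, which does not change $\Sigma$, we suppose that $B=\sup_{f\in\Sigma}f(0)$. The following assumptions will be used.

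**(A1)** $f(\cdot|v)\in\Sigma$ for $H$-almost all $v$. The set of such joint laws with marginal $H$ is denoted by $\mathcal P(H)$.

**(A2)** $\mathcal G$ is a bounded subset of $L_1(H)$ containing $0$.

**(A3)** $K\in C_c^\infty(\mathbb R^d)$ and $\int K\Pi=\Pi(0)$ for every polynomial $\Pi$ of degree at most $\ell$.

**(A4)** For some $C_0$, all $s,t\in[0,1]$ and all $x,y\in R_X$,

(i) $\|\Gamma_0(\cdot|x)\|_p\le C_0$ and $\|\Gamma_t(\cdot|x)-\Gamma_t(\cdot|y)\|_1\le C_0|x-y|$;

(ii) $E|\Gamma_t(V|x)-\Gamma_s(V|x)|^r\le C_0|t-s|$ for $r=1$ and $r=p$.

For $d=1$ and $\beta=2$, (A1) is assumption (A7)(iv) of Heuchenne (2007), imposed on the whole line to exclude boundary effects. Since $1<p<2$, (A4)(ii) follows from his monotonicity assumption and his conditions on the first two moments of the increments, when these hold for all increments. Monotonicity is not needed here.

# 3 Strong uniform consistency over a family of artificial data points

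As is usual, we first treat the numerator $\mu_g(x)=f_X(x)m_g(x)=E[g(V)f(x|V)]$. Its minimax risk is

$$\mathcal R_n=\inf_{\hat\mu}\sup_{P\in\mathcal P(H)}E\sup_{g\in\mathcal G}\sup_{x\in R_X}|\hat\mu_g(x)-\mu_g(x)|,$$

with outer expectations where needed. We give an upper bound for one data point and a lower bound for a small cluster of data points, and then assemble them. Unless stated otherwise, positive constants $c,C$ depend only on $\beta,d,B,L,K$, and $n\ge2$.

For a level $T>0$, define

$$\hat\mu(g,T;x)=\frac1n\sum_{i=1}^n\operatorname{sgn}(g(V_i))\frac{|g(V_i)|\wedge T}{b_i^d}K\Big(\frac{X_i-x}{b_i}\Big),\qquad b_i=\Big(\frac{|g(V_i)|}T\wedge1\Big)^{\frac1{\beta+d}},\tag{3.1}$$

terms with $g(V_i)=0$ being omitted. The size of a data point is measured by the norms

$$\|g\|_{[s]}=\inf\{\|g_1\|_1+s^{1/q}\|g_2\|_p:\ g=g_1+g_2\},\qquad s>0.$$

**Proposition 3.1** *Assume (A1), (A3). If $u\ge\log n$ and $\|g\|_{[u/n]}\le Tu/n$, then*

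$$P\Big(\sup_{x\in R_X}|\hat\mu(g,T;x)-\mu_g(x)|>CTu/n\Big)\le e^{-u}.$$

**Proposition 3.2** *Suppose that $|g|\le1$ for all $g\in\mathcal G$. Let $M\ge2$, and let $g_0,\dots,g_M\in\mathcal G$ satisfy $\|g_j-g_0\|_{[s]}\le2\varepsilon$ and $\|g_j-g_k\|_{[s]}>\varepsilon$ for distinct $j,k\ge1$. Then*

$$\mathcal R_n\ge\frac{c\,\varepsilon}{\log(e+s/\varepsilon)}\min\Big\{1,\Big(\frac{\log M}{ns}\Big)^{1/q}\Big\}.$$

For $0\le k\le k_n=\lceil\log_2n\rceil$, let $e_{nk}$ be the infimum of the radii for which $\mathcal G$ can be covered by at most $\exp(2^k-1)$ balls of the norm $\|\cdot\|_{[2^k/n]}$ centred in $\mathcal G$. Put

$$\bar e_n=\sum_{k=0}^{k_n}(1+2^{-k}\log n)^{1/q}e_{nk},\qquad e_n^*=\max_k e_{nk}.$$

**Theorem 3.3** *Assume (A2).*

*(i) There is an estimator, obtained by summing averages of the form (3.1), such that for all $P\in\mathcal P(H)$,*

$$P\Big(\sup_{g\in\mathcal G}\sup_{x\in R_X}|\hat\mu_g(x)-\mu_g(x)|>C\bar e_n\Big)\le n^{-2}.$$

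*Its uniform error is therefore $O(\bar e_n)$ a.s. Moreover, $\mathcal R_n\le C\bar e_n$.*

*(ii) If $|g|\le1$ for all $g\in\mathcal G$, then*

$$\mathcal R_n\ge c\max_{k:\,e_{nk}>0}\frac{e_{nk}}{\log\{e+2^k/(ne_{nk})\}}.$$

*In particular, for a fixed family bounded by 1 and not reduced to $0$, and for $n$ large, $c\,e_n^*/\log n\le\mathcal R_n\le Ce_n^*\log n$.*

To state when the rate is $r_n$, put $\gamma=d/(2\beta+d)$ and

$$A=\sup\Big\{\psi(0):\psi\in C_c^\infty,\ [\psi]_\beta\le1,\ \textstyle\int\psi^2\le1\Big\},\qquad\kappa=AL^\gamma(2\gamma B)^{1/q}.$$

**Theorem 3.4** *Assume (A2).*

*(i) Suppose that $\mathcal G\subset L_p(H)$ and*

$$\int_0^\infty(\log N_p(\varepsilon))^{1/q}\,d\varepsilon<\infty.\tag{3.2}$$

*Then there is an estimator whose uniform error is $O(r_n)$ a.s. under every $P\in\mathcal P(H)$, and*

$$\lim_{n\to\infty}\mathcal R_n/r_n=\kappa\sup_{g\in\mathcal G}\|g\|_p.$$

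*(ii) If $\mathcal G$ is uniformly bounded and $\mathcal R_n=O(r_n)$, then $\log N_p(\varepsilon)=O(\varepsilon^{-q}\log(1/\varepsilon))$ as $\varepsilon\to0$.*

Under (3.2), the whole family thus costs no more than its largest member, even in the constant.

**Corollary 3.5** *Let $\mathcal G$ consist of indicators, including $0$, with $\log N_1(\varepsilon)\asymp\varepsilon^{-\nu}$ as $\varepsilon\to0$, for some $\nu>0$. Then $\mathcal R_n\asymp r_n$ if $\nu<1+d/\beta$, and $\mathcal R_n\asymp n^{-1/(1+\nu)}$ if $\nu>1+d/\beta$.*

**Remark 3.6 (conditional means)** If $\inf_{R_X}f_X>0$, the almost sure bounds pass to $m_g$, with an additional $O(r_n)$, on dividing by a kernel density estimator. Suppose also that $\mathcal G$ is a fixed family, bounded by 1, containing a function that is not a.s. constant. Then the minimax orders above hold for $m_g$, over the laws with $f_X\ge c_0$ on $R_X$ for a small enough $c_0>0$. The constants may depend on $\mathcal G$ and $c_0$. The exact constant is claimed for $\mu_g$ only.

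**Remark 3.7 (a common bandwidth is not enough)** In Example 2.3, the estimator $(na_n^d)^{-1}\sum_ig(V_i)K((X_i-x)/a_n)$ has maximal risk at least a multiple of $n^{-\beta/(D\beta+d)}$, whatever the deterministic bandwidth $a_n\le1$. For $2<D<q$, this is slower than $r_n$ by a power of $n$.

**Remark 3.8 (knowledge of $H$)** The lower bounds hold although $H$ is known. For the upper bounds, it suffices to know a probability measure $H_0$ with $H\le C_1H_0$. All norms and entropies are then computed under $H_0$, and the rates hold with constants depending on $C_1$.

**Remark 3.9 (what is not settled)** A logarithmic gap remains between the two parts of Theorem 3.3, and between those of Theorem 3.4. It affects the critical case $\nu=1+d/\beta$ of Corollary 3.5. Adaptation to $\beta$ is not considered.

# 4 Modulus of continuity for one-parameter families of artificial data points

We now return to data points $\Gamma_t(V|x)$, $t\in[0,1]$. Put

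$$\mu_t(x)=E[\Gamma_t(V|x)f(x|V)],\qquad w_n(\delta)=\min\{\delta,\ r_n\delta^{1/p}\}.$$

We first show that $w_n$ cannot be improved, even by an estimator designed for one value of $\delta$.

**Proposition 4.1** *Let $H$ be uniform on $[0,1]$ and $\Gamma_t(v|x)=I(v\le t)$, so that (A4) holds. For $n$ large, every $\delta\in(0,1]$ and every estimator $\hat\mu$,*

$$\sup_{P\in\mathcal P(H)}E\sup_{x\in R_X}\sup_{|t-s|\le\delta}|(\hat\mu_t-\mu_t)(x)-(\hat\mu_s-\mu_s)(x)|\ge c\,w_n(\delta).$$

*The same holds for estimators of $P(V\le t|X=x)$, over the laws whose $f_X$ equals a suitable positive constant on $R_X$.*

To attain this bound, we smooth each Faber–Schauder coefficient in $t$ at its own level (compare Ciesielski, 1960). For $0\le j<2^k$, let $U_{kj}$ be the tent function of height 1 on $[j2^{-k},(j+1)2^{-k}]$, and let

$$g_{kj}(\cdot|x)=\Gamma_{(j+1/2)2^{-k}}(\cdot|x)-\tfrac12\big\{\Gamma_{j2^{-k}}(\cdot|x)+\Gamma_{(j+1)2^{-k}}(\cdot|x)\big\}.$$

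Let $x^\circ$ be a point of $n^{-1}\mathbb Z^d\cap R_X$ nearest to $x$, and let $T_k=(2^{-k}n/\log n)^{1/p}$. Define $\hat f_X(x)=\hat\mu(1,T_0;x)$ and

$$\begin{aligned}\tilde\mu_t(x)={}&(1-t)\,\hat\mu(\Gamma_0(\cdot|x^\circ),T_0;x)+t\,\hat\mu(\Gamma_1(\cdot|x^\circ),T_0;x)\\&+\sum_{k\ge0:\ 2^k\le n/\log n}\ \sum_{j=0}^{2^k-1}U_{kj}(t)\,\hat\mu(g_{kj}(\cdot|x^\circ),T_k;x).\end{aligned}$$

This estimator uses none of $H,B,L,C_0$.

**Theorem 4.2** *Assume (A1), (A3), (A4). Then $\sup_{x\in R_X}\sup_t|\tilde\mu_t(x)-\mu_t(x)|=O(r_n)$ a.s., and*

$$\sup_{x\in R_X}\sup_{s\ne t}\frac{|(\tilde\mu_t-\mu_t)(x)-(\tilde\mu_s-\mu_s)(x)|}{w_n(|t-s|)}=O(1)\quad a.s.$$

*If $\inf_{R_X}f_X>0$, both statements also hold for $\tilde\mu_t/\hat f_X$ as an estimator of $E[\Gamma_t(V|x)|X=x]$.*

**Remark 4.3 (comparison with the W.A.E.)** For $d=1$ and $\beta=2$, Theorem 4.3 and Remark 4.4 of Heuchenne (2007) give at best $r_n\delta^{1/2}$, for one sequence $\delta=\delta_n$ tied to the bandwidth. Theorem 4.2 gives $r_n\delta^{3/5}$ for all $\delta$ at once.

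# Appendix : Proofs of main results

Put $\rho(y)=|y|^p\wedge|y|$. Then $\rho(\theta y)\le(\theta\vee\theta^p)\rho(y)$ for $\theta\ge0$, and $\rho(y+y')\le4\{\rho(y)+\rho(y')\}$. We have

$$\|g\|_{[s]}\le Ts\ \Rightarrow\ E\rho(g/T)\le4s,\qquad\quad E\rho(g/T)\le s\ \Rightarrow\ \|g\|_{[s]}\le2Ts.\tag{A.1}$$

For the first implication, apply $E\rho(g/T)\le4(\|g_1\|_1/T+\|g_2\|_p^p/T^p)$ to a nearly optimal decomposition, and use $p-p/q=1$. For the second, take $g_1=gI(|g|>T)$. Directly from the definition, for $a\ge1$,

$$\|g\|_{[as]}\le a^{1/q}\|g\|_{[s]},\qquad(s\wedge1)^{1/q}\|g\|_1\le\|g\|_{[s]}\le\|g\|_1\wedge s^{1/q}\|g\|_p.\tag{A.2}$$

We also use $|\mu_g|\le B\|g\|_1$ throughout.

**Proof of Proposition 3.1.** Let $\lambda(K)=\sup\{|\int K\psi-\psi(0)|:[\psi]_\beta\le1\}$, which is finite by (A3) and Taylor's formula. The estimator equals $(T/n)\sum_i\zeta_i(x)$, where

$$\zeta_i(x)=\operatorname{sgn}(g(V_i))\,b_i^\beta K\Big(\frac{X_i-x}{b_i}\Big).$$

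Note that $b_i^{2\beta+d}=(|g(V_i)|/T\wedge1)^p\le\rho(g(V_i)/T)$. Conditioning on $V_i$ gives

$$\begin{aligned}|E\hat\mu(g,T;x)-\mu_g(x)|&\le L\lambda(K)\,T\,Eb_1^{2\beta+d}+B\,E(|g|-T)_+,\\E\zeta_1(x)^2&\le B\|K\|_2^2\,Eb_1^{2\beta+d},\end{aligned}\tag{A.3}$$

where $\|K\|_2$ is the Lebesgue norm. By (A.1), the bias is at most $CTu/n$, and $nE\zeta_1(x)^2\le Cu$.

Put $S(x)=\sum_i\{\zeta_i(x)-E\zeta_i(x)\}$. We have $|\zeta_i|\le\sup|K|$ and

$$|\zeta_i(x)-\zeta_i(y)|\le Cb_i^\beta\min(1,|x-y|/b_i)\le C|x-y|^{\beta\wedge1}.$$

Thus $\sup_{R_X}|S|$ exceeds by at most $C$ its maximum over a grid of at most $n^C\le e^{Cu}$ points. Bernstein's inequality and a union bound give $P(\sup|S|>Cu)\le e^{-u}$ for $C$ large. This bound on $S$ uses only that $K\in C_c^\infty$. ∎

**Proof of Proposition 3.2.** We first construct laws that will also serve later. By dilation, there is a smooth density $f_*$ with $f_*\le B/2$ and $[f_*]_\beta\le L/2$ that equals a constant $c_*>0$ within distance 1 of $R_X$. Fix $\psi\in C_c^\infty$, supported in the open unit ball, with

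$$\textstyle\int\psi=0,\qquad\psi(0)>0,\qquad|\psi|\le c_*/2,\qquad[\psi]_\beta\le L/2.$$

For $x_0\in R_X$ and a function $\xi$ of $v$ with $|\xi|\le1$, let $P_{\xi,x_0}$ be given by

$$f(x|v)=f_*(x)+\xi(v)\,\psi\Big(\frac{x-x_0}{|\xi(v)|^{1/\beta}}\Big),\tag{A.4}$$

the last term being $0$ where $\xi=0$. This law belongs to $\mathcal P(H)$. Let $P_*$ be the law with $\xi=0$. Then

$$\mathrm{KL}(P_{\xi,x_0},P_*)\le\chi^2(P_{\xi,x_0},P_*)=C\,E|\xi|^q,\qquad\mu_g(x_0)=c_*Eg+\psi(0)E[g\xi].\tag{A.5}$$

We use the following standard fact (Tsybakov, 2009, Chapter 2).

**(F)** If $M\ge2$ laws satisfy $n\mathrm{KL}(P_j,P_*)\le(\log M)/100$, and their targets are $\delta$-separated in a seminorm, then every estimator has maximal expected error at least $\delta/6$.

This follows from Fano's inequality for $M\ge3$ and from Pinsker's inequality for $M=2$.

Now let $T=\varepsilon/(2s)$ and $y_j=(g_j-g_0)/T$. By (A.1),

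$$E\rho(y_j)\le64s,\qquad E\rho(y_j-y_k)>s\quad(j\ne k),\qquad|y_j|\le4s/\varepsilon.$$

Put $\Lambda=\log(e+4s/\varepsilon)$ and

$$\phi(y)=\tfrac12\operatorname{sgn}(y)\big\{(|y|\wedge1)^{p-1}+\Lambda^{-1}\log(|y|\vee1)\big\}.$$

On $|y|\le4s/\varepsilon$ we have $|\phi|\le1$ and $|\phi|^q\le\rho$. Moreover, $\phi'(y)\ge(p-1)\rho(y)/(2\Lambda y^2)$ almost everywhere, and $\rho(y)/y^2$ decreases in $|y|$. Let $W=|y_j|\vee|y_k|$ and $\Theta=|y_j-y_k|/W\le2$, with $0/0=0$. It follows that

$$(y_j-y_k)\{\phi(y_j)-\phi(y_k)\}\ge\frac{p-1}{2\Lambda}\,\Theta^2\rho(W).$$

On the other hand, $\rho(y_j-y_k)\le2\Theta\rho(W)$ and $E\rho(W)\le128s$. The Cauchy–Schwarz inequality therefore gives $E[\Theta^2\rho(W)]\ge s/512$. Hence

$$E\big[(g_j-g_k)\{\phi(y_j)-\phi(y_k)\}\big]\ge c\varepsilon/\Lambda.\tag{A.6}$$

Take $\xi_j=\theta\phi(y_j)$, with $\theta=c_1\min\{1,(\log M/(ns))^{1/q}\}$ and $c_1$ small, and fix $x_0$. By (A.5), the laws $P_{\xi_j,x_0}$ satisfy the divergence condition of (F). By (A.5) and (A.6), the $j$-th and $k$-th laws give values of $\mu_{g_j}(x_0)-\mu_{g_k}(x_0)$ that differ by at least $c\theta\varepsilon/\Lambda$. So one of $\mu_{g_j}(x_0)$ and $\mu_{g_k}(x_0)$ differs by half this amount, and (F) concludes. ∎

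**Proof of Theorem 3.3.** (i) We may suppose $e_{n0}>0$. Put $\varepsilon_k=e_{nk}+e_{n0}/n$ and $\varepsilon_{-1}=0$. Choose maps $\pi_k:\mathcal G\to\mathcal G$ taking at most $\exp(2^k-1)$ values, with $\|g-\pi_kg\|_{[2^k/n]}\le\varepsilon_k$, and put $\pi_{-1}g=0$.

Let $u_k=2^{k+1}+4\log n$. By (A.2), and because $0\in\mathcal G$ when $k=0$,

$$\|\pi_kg-\pi_{k-1}g\|_{[u_k/n]}\le\eta_k:=(2^{-k}u_k)^{1/q}(\varepsilon_k+2\varepsilon_{k-1}).$$

Define

$$\hat\mu_g(x)=\sum_{k=0}^{k_n}\hat\mu(\pi_kg-\pi_{k-1}g,\ n\eta_k/u_k;\ x).$$

There are at most $\exp(2^{k+1})$ links at level $k$. By Proposition 3.1, outside an event of probability $(k_n+1)n^{-4}\le n^{-2}$, each link of level $k$ is estimated within $C\eta_k$. Since $2^{k_n}\ge n$, (A.2) gives $\|g-\pi_{k_n}g\|_1\le\varepsilon_{k_n}$. The total error is thus at most $C\sum_k\eta_k+B\varepsilon_{k_n}\le C\bar e_n$. The Borel–Cantelli lemma gives the almost sure statement.

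For the expectation, clip $\hat\mu_g$ at $\pm B\|g\|_1$. By (A.2), $\|g\|_1\le2n^{1/q}e_{n0}$, so the exceptional event contributes at most $Ce_{n0}$.

(ii) Fix $k$ with $e_{nk}>0$, and put $s=2^k/n$ and $\varepsilon=e_{nk}/2$. Let $N(\cdot)$ denote covering numbers for $\|\cdot\|_{[s]}$. Let $M(\eta)$ be the largest size of a subset of $\mathcal G$ that has mutual distances greater than $\eta$ and lies in a ball of radius $2\eta$ centred in $\mathcal G$. Then $N(\eta)\le N(2\eta)M(\eta)$, and $N(\eta)=1$ for $\eta\ge2$.

Since $N(\varepsilon)$ is an integer exceeding $\exp(2^k-1)$, or infinite,

$$2^{k-1}\le\log N(\varepsilon)\le\sum_{i\ge0}\log M(2^i\varepsilon).$$

Hence $\log M(2^i\varepsilon)\ge2^{k-i-2}$ for some $i$, and in particular $M(2^i\varepsilon)\ge2$. Proposition 3.2 yields

$$\mathcal R_n\ge\frac{c\,2^i\varepsilon\,2^{-(i+2)/q}}{\log(e+s/\varepsilon)},$$

which proves (ii). The last assertion follows from $\bar e_n\le Ce_n^*\log n$ and $e_n^*\ge\frac12n^{-1/q}\sup_g\|g\|_1$. ∎

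The exact constant requires two lemmas. The second is a form of the optimal recovery duality used by Donoho (1994). Call $\psi$ *flat* if its derivatives of order at most $\ell$ vanish at $0$.

**Lemma A.1** *For each $\eta>0$ there is $\chi\in C_c^\infty$, with $0\le\chi\le1$ and $\chi=1$ near $0$, such that $[\chi\psi]_\beta$ and $[(1-\chi)\psi]_\beta$ are at most $(1+\eta)[\psi]_\beta$ for every flat $\psi$. The same then holds for every dilate of $\chi$.*

**Proof.** Take $\chi(x)=\chi_0(\delta\log|x|)$, where $\chi_0$ is smooth and decreases from 1 on $(-\infty,0]$ to 0 on $[1,\infty)$. Let $[\psi]_\beta\le1$ and $a=\beta-\ell$. Then $\|D^j\chi(x)\|\le C\delta|x|^{-j}$ for $1\le j\le\ell+1$, and $\|D^j\psi(x)\|\le C|x|^{\beta-j}$ for $j\le\ell$.

By Leibniz's rule, $D^\ell(\chi\psi)=\chi D^\ell\psi+F$, with $\|F(x)\|\le C\delta|x|^a$ and $\|DF(x)\|\le C\delta|x|^{a-1}$. So $F$ is $a$-Hölder with constant $C\delta$. For $0<|x|\le|y|$, the increment of $\chi D^\ell\psi$ is at most

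$$|x-y|^a+C\delta|x|^a\log(|y|/|x|)\le(1+C\delta)|x-y|^a,$$

because $\log(1+z)\le z^a/a$. The argument for $1-\chi$ is identical. Take $\delta$ small. ∎

**Lemma A.2** *The infimum of $\lambda(K)+\|K\|_2$ over the kernels satisfying (A3) equals $A$.*

**Proof.** Clearly $A\le\lambda(K)+\|K\|_2$. The functional $\psi\mapsto\psi(0)$ has norm $A$ on $C_c^\infty$ normed by $[\psi]_\beta\vee\|\psi\|_2$. By the Hahn–Banach theorem, there are $K_0\in L_2$ and $\lambda_0\ge0$ with $\lambda_0+\|K_0\|_2\le A$ and

$$\Big|\psi(0)-\int K_0\psi\Big|\le\lambda_0[\psi]_\beta.$$

By mollification, this extends to all compactly supported $\psi$ with finite seminorm.

Put $K_R=K_0\chi(\cdot/R)$, with $\chi$ from Lemma A.1. For flat $\psi$, we have $|\int K_R\psi|\le(1+\eta)\lambda_0[\psi]_\beta$. For a monomial $\Pi$ of degree $j\le\ell$,

$$\Big|\Pi(0)-\int K_R\Pi\Big|\le\lambda_0[\chi(\cdot/R)\Pi]_\beta=O(R^{j-\beta}).$$

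Take $R$ large, and approximate $K_R$ in $L_2$ by a smooth function supported in a fixed ball. Remove the remaining small moment errors by adding a combination of fixed $C_c^\infty$ functions biorthogonal to the monomials. The resulting $K$ satisfies (A3), and $K-K_R$ is arbitrarily small in $L_2$ and in $L_1(|z|^\beta dz)$.

Under (A3), only flat functions matter in $\lambda(K)$, and they satisfy $|\psi(z)|\le C[\psi]_\beta|z|^\beta$. Thus $\lambda(K)\le(1+\eta)\lambda_0+\eta$ and $\|K\|_2\le\|K_0\|_2+\eta$. ∎

**Proof of Theorem 3.4.** Put $\sigma=\sup_g\|g\|_p$, which we may suppose positive. Put also $\kappa_0=\kappa/A=L(2\gamma B/L^2)^{1/q}$ and $a_n=r_n^{1/\beta}$.

*Upper bound in (i).* Fix $\eta>0$ and a kernel with $\lambda(K)+\|K\|_2\le A+\eta$. Let $\pi_k$ now project onto a minimal $2^{-k}$-net of $\mathcal G$ in $L_p$, and fix $k_0$. For each value of $\pi_{k_0}g$, choose a simple function $g'$ with $|g'|\le|\pi_{k_0}g|$ and $\|g'-\pi_{k_0}g\|_p\le2^{-k_0}$. Write

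$$g=g'+(\pi_{k_0}g-g')+\sum_{k_0<k\le k_n}(\pi_kg-\pi_{k-1}g)+(g-\pi_{k_n}g).$$

Estimate the last term by 0, with error at most $B/n$. Estimate the link of level $k\ge k_0$ by (3.1) with

$$T=3\cdot2^{-k}(n/u_k)^{1/p},\qquad u_k=4\log n+2\log N_p(2^{-k}).$$

By Proposition 3.1 and (3.2), outside an event of probability $n^{-2}$, the links contribute at most

$$C\sum_{k\ge k_0}2^{-k}(u_k/n)^{1/q}\le C2^{-k_0}r_n+O(n^{-1/q}),\tag{A.7}$$

where $C$ does not depend on $k_0$.

Estimate each of the finitely many $g'$ with $T=\theta(n/\log n)^{1/p}$, where $\theta=\sigma(L^2/(2\gamma B))^{1/p}$. By Proposition 3.1, with $u$ a large multiple of $\log n$, these errors are $O(r_n)$ outside an event of probability $O(n^{-2})$. This proves the almost sure rate.

We now refine the bound for $g'$. For large $n$ there is no truncation, and the bandwidths are finitely many constant multiples of $a_n$. By (A.3), the bias is at most $\lambda(K)\kappa_0\sigma r_n$, and

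$$nE\zeta_1^2\le v_0\log n,\qquad v_0=2\gamma B^2\|K\|_2^2/L^2.$$

Also $\sup|\zeta_1|\to0$. A grid of mesh $\eta'a_n$ has $O(n^\gamma)$ points. By Bernstein's inequality, with probability tending to one, $|S|\le(1+\eta)\sqrt{2\gamma v_0}\log n$ on this grid.

Each $a_n\partial_jS$ is a fixed linear combination of sums like $S$, with kernel $\partial_jK$ and with $g'$ restricted to one of its level sets. By the proof of Proposition 3.1, it is at most a constant times $\log n$, with probability tending to one. For $\eta'$ small, we therefore get $\sup|S|\le(1+2\eta)\sqrt{2\gamma v_0}\log n$.

Since $(T/n)\sqrt{2\gamma v_0}\log n=\|K\|_2\kappa_0\sigma r_n$, the error for $g'$ is at most $(1+2\eta)(A+\eta)\kappa_0\sigma r_n$ with probability tending to one. All these bounds are uniform over $\mathcal P(H)$.

Clip the estimator at $\pm B\sigma$. Its error is then always bounded, and is $O(r_n)$ outside an event of probability $O(n^{-2})$. Together with (A.7), this gives

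$$\limsup\mathcal R_n/r_n\le(1+2\eta)(A+\eta)\kappa_0\sigma+C2^{-k_0}.$$

Let $k_0\to\infty$, and then $\eta\to0$.

*Lower bound in (i).* Fix $g\in\mathcal G$ with $\|g\|_p>0$, and fix $\tau\in(0,1)$. We need three objects.

First, take a bounded $\xi$ with $\|\xi\|_q=1$ and $E[g\xi]\ge\tau\|g\|_p$.

Second, take $\psi\in C_c^\infty$ with $[\psi]_\beta\le1$, $\int\psi^2\le1$, $\psi(0)\ge\tau A$ and $\int\psi=0$. The last condition is obtained by replacing a nearly extremal $\psi$ by $\psi-R^{-d}\psi(\cdot/R)$, with $R$ large, and renormalizing.

Third, take a density $f_1$ with $\sup f_1<B$ and $[f_1]_\beta<L$ such that, on some ball $\mathcal B\subset R_X$, $f_1\ge\tau B$ and $D^\ell f_1$ is constant. To construct it, start from $f\in\Sigma$ with $f(0)>\tau B$, and dilate it slightly so that both bounds become strict. Let $\Pi$ be its Taylor polynomial of degree $\ell$ at 0. By Lemma A.1, the function $\Pi+\{1-\chi(\cdot/R)\}(f-\Pi)$ has the required properties for small $\eta$ and $R$, after normalization and translation.

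Define $h$ by $Lh^\beta=\kappa_0r_n$, that is, $h^{2\beta+d}=2\gamma B\log n/(L^2n)$. Place $M\asymp h^{-d}$ disjoint cubes $Q_j$, of side $Rh$ and centre $x_j$, in $\mathcal B$, where $R$ is now a large constant. For $\omega\in\{-1,1\}^M$, put

$$f_\omega(x|v)=f_1(x)+\sum_j\omega_j\Psi_j(x,v),\qquad\Psi_j(x,v)=\tau Lh^\beta\xi(v)\,\psi\Big(\frac{x-x_j}{h|\xi(v)|^{1/\beta}}\Big).$$

For $R$ large, $\Psi_j$ is supported within distance $Rh/4$ of $x_j$. If $|x-y|<Rh/4$, then either neither point lies in a support, or both lie in the same cube. In both cases the Hölder quotient of $D^\ell f_\omega$ is at most $L$. If $|x-y|\ge Rh/4$, this quotient is at most $[f_1]_\beta+O(R^{\ell-\beta})\le L$. Hence $f_\omega(\cdot|v)\in\Sigma$ for large $n$. Moreover,

$$\mu_g(x_j)=f_1(x_j)Eg+\omega_j\Delta_n,\qquad\Delta_n\ge\tau^3\kappa\|g\|_pr_n.$$

An estimator with error below $\Delta_n$ recovers all the signs. We show that this has vanishing probability when $\omega$ is uniformly distributed.

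Condition on which cube, if any, contains each $X_i$. The law of these labels does not depend on $\omega$, and given the labels the $M$ testing problems are independent. Put $\alpha_j=\int_{Q_j}f_1$. The $N_j$ observations in $Q_j$ have density $1+\omega_jZ$, where $Z=\Psi_j/f_1$, with respect to the normalized restriction of $f_1\,dx\,dH$. Under that reference law,

$$EZ=0,\qquad\sup|Z|=o(1),\qquad n\alpha_jEZ^2\le2\tau\gamma\log n.$$

Since $n\alpha_j$ grows like a power of $n$, Chernoff's bound shows that $N_j\le\tau^{-1/2}n\alpha_j$ for all $j$, with probability tending to one. On this event, $v_j=N_jEZ^2\le2\sqrt\tau\gamma\log n$. By Jensen's inequality, the Bayes error for $\omega_j$ is

$$\tfrac12E\min\Big\{\prod_{i\le N_j}(1+Z_i),\prod_{i\le N_j}(1-Z_i)\Big\}\ge\tfrac12\exp\big\{-\sqrt{v_j}-(\tfrac12+o(1))v_j\big\}\ge n^{-\sqrt\tau\gamma-o(1)}.$$

As $M=n^{\gamma-o(1)}$, the probability of recovering all the signs tends to 0. Thus $\liminf\mathcal R_n/r_n\ge\tau^3\kappa\|g\|_p$. Let $\tau\to1$ and take the supremum over $g$.

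*Proof of (ii).* We may suppose $|g|\le1$. Choose $k$ with $r_n/2<s=2^k/n\le r_n$. Either $e_{nk}\le s$, or the logarithm in Theorem 3.3(ii) is bounded. In both cases $e_{nk}=O(r_n)$. So $\mathcal G$ is covered by at most $\exp(nr_n)$ balls of $\|\cdot\|_{[s]}$ of radius $Ts$, for some constant $T\ge2$.

If $g$ lies in the ball centred at $g_0$, then $|g-g_0|\le T$, and (A.1) gives $\|g-g_0\|_p^p\le4T^pr_n$. Hence

$$\log N_p\big(T(4r_n)^{1/p}\big)\le nr_n=r_n^{1-q}\log n.$$

Since $p(q-1)=q$ and $r_{n+1}/r_n\to1$, the claim follows. ∎

**Proof of Corollary 3.5.** Here $N_p(\varepsilon)=N_1(\varepsilon^p)$, so (3.2) holds if $\nu<q/p=1+d/\beta$. This settles the first case.

If $g$ is a difference of indicators with $\|g\|_1=\delta$, then $\|g\|_{[s]}=\delta\wedge s^{1/q}\delta^{1/p}$. The upper bound is (A.2). The lower bound follows from Hölder's inequality on integrating $g$ against $g\min\{1,(s/\delta)^{1/q}\}$. Therefore

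$$e_{nk}\asymp\min\big\{2^{-k/\nu},\ n^{-1/q}2^{k(1/q-1/(\nu p))}\big\}.$$

For $\nu>q/p$, this sequence increases geometrically until $2^k\asymp n^{\nu/(1+\nu)}$, and then decreases geometrically. At the maximum, $e_{nk}\asymp2^k/n\asymp n^{-1/(1+\nu)}$, so the logarithm in Theorem 3.3(ii) is bounded. Finally, $\bar e_n=O(n^{-1/(1+\nu)}+r_n)=O(n^{-1/(1+\nu)})$. ∎

**Proof of Remark 3.6.** By Proposition 3.1, the estimator $\hat f_X$ of Section 4 has uniform error at most $Cr_n$ outside an event of probability $n^{-2}$. This gives the almost sure statement.

Let $c_0\le c_*/2$, so that the laws (A.4) are allowed, and clip $\hat f_X$ to $[c_0,B]$. Dividing or multiplying by it converts estimators of $\mu_g$ into estimators of $m_g$, and back. The cost is a constant factor and an additive $O(r_n)$.

The additive term is absorbed, because both risks are at least of order $r_n$. To see this, take a nonconstant $g$ and $\xi=c_1r_n(g-Eg)$, with $c_1$ small. Apply (F) to the laws $P_{\xi,x_j}$, for at least $a_n^{-d}$ points $x_j$ that are $a_n$-separated. All these laws have $f_X=c_*$ at all these points, and (A.5) gives a separation of order $r_n\operatorname{Var}g$. ∎

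**Proof of Remark 3.7.** Take $g=1$ and the constant $\xi=(\eta a_n)^\beta$. The biases at $x_0$ under $P_{\xi,x_0}$ and under $P_*$ differ by

$$\xi\Big\{\int K(z)\psi(z/\eta)\,dz-\psi(0)\Big\}.$$

For a small fixed $\eta$, the maximal risk is therefore at least a multiple of $a_n^\beta$.

Next, under $P_*$, let $N$ be the number of observations with nonzero weight at $x_0$. Let $g$ be the distance to their $V_i$, capped at 1. The estimate is 0, whereas a volume bound shows that $\mu_g(x_0)$ is at least a multiple of $(1+N)^{-1/D}$. Since $EN\le Cna_n^d$, Jensen's inequality gives a risk of order at least $(1+na_n^d)^{-1/D}$. The larger of the two bounds is at least of order $n^{-\beta/(D\beta+d)}$. ∎

**Proof of Proposition 4.1.** Put $h=c_1\min\{1,(\log n/(n\delta))^{1/(2\beta+d)}\}$, with $c_1$ small. Take $\lfloor1/\delta\rfloor$ disjoint intervals of length $\delta$ in $[0,1]$. Let $\xi_i$ equal $h^\beta$ on the first half of the $i$-th interval, $-h^\beta$ on its second half, and 0 elsewhere. Take at least $h^{-d}$ points $x_j\in R_X$ that are $h$-separated.

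The number of laws $P_{\xi_i,x_j}$ is

$$M\ge\tfrac12\delta^{-1}h^{-d}\ge\tfrac12(n/\log n)^\gamma,$$

and all of them have $f_X=f_*$. By (A.5), $n\mathrm{KL}\le Cn\delta h^{2\beta+d}\le Cc_1^{2\beta+d}\log n$.

Consider the increment of $t\mapsto\mu_t(x_j)$ over the first half of the $i$-th interval. Under $P_{\xi_i,x_j}$, it exceeds its value under any other of these laws by $\psi(0)h^\beta\delta/2\asymp w_n(\delta)$. Both assertions now follow from (F). ∎

**Proof of Theorem 4.2.** Constants may now depend on $C_0$. Let $k^*$ be the largest $k$ with $2^k\le n/\log n$. By (A4), $\|g_{kj}\|_p\le C2^{-k/p}$, and $\Gamma_0,\Gamma_1$ are bounded in $L_p$. Proposition 3.1 therefore applies to every term of $\tilde\mu$ with $u=C_1\log n$, for $C_1$ large, and then $T_ku/n=C_12^{-k/p}r_n$.

There are $O(n^{d+1})$ functions involved. Replacing $x^\circ$ by $x$ in a data point changes its target by at most $C/n\le C2^{-k/p}r_n$. By the Borel–Cantelli lemma, almost surely for large $n$ and for all $x$, the coefficients of level $k\le k^*$ of $t\mapsto\mu_t(x)$ are estimated within $C2^{-k/p}r_n$. The two endpoint values are estimated within $Cr_n$.

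Let $\bar\mu_t(x)$ be the Faber–Schauder sum of $\mu_t(x)$ up to level $k^*$. The tents of one level have disjoint interiors. So $|\tilde\mu_t-\bar\mu_t|\le Cr_n$, and an increment of $\tilde\mu-\bar\mu$ of length $\delta$ is at most

$$Cr_n\sum_{k\le k^*}2^{-k/p}\min(1,2^k\delta)\le Cr_n\min\{\delta^{1/p},\ 2^{k^*/q}\delta\}\le Cw_n(\delta).$$

The function $t\mapsto\mu_t(x)$ is Lipschitz with constant $BC_0$, and $\bar\mu$ is its linear interpolant on a grid of mesh $2^{-k^*-1}\le\log n/n$. Thus $|\mu-\bar\mu|\le C\log n/n$, and the increments of $\mu-\bar\mu$ are at most $C\min(\delta,\log n/n)\le Cw_n(\delta)$. This proves the first two statements.

For the ratio, write

$$\frac{\tilde\mu_t}{\hat f_X}-\frac{\mu_t}{f_X}=\frac{\tilde\mu_t-\mu_t}{\hat f_X}+\mu_t\Big(\frac1{\hat f_X}-\frac1{f_X}\Big).$$

Almost surely, the last term is $O(r_n)$, and its increments are $O(r_n\delta)=O(w_n(\delta))$, uniformly in $x$ and $\delta$. ∎
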